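\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathbf{X}}\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}\newcommand{\V}{\mathbf{V}}
\newcommand{\U}{\mathbf{U}}\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}
\newcommand{\Cc}{\mathbf{C}}\newcommand{\M}{\mathbf{M}}
\newcommand{\xs}{\mathbf{x}}\newcommand{\ys}{\mathbf{y}}
\newcommand{\Gs}{\mathcal{G}}\newcommand{\Is}{\mathcal{I}}
\newcommand{\Hr}{\bar{H}}

\title{Isomorphism Theorems for Information Dimension and Relative Information Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We call two analog signals equivalent if an invertible time-invariant code links them and their $n$-bit quantizations determine each other up to $o(n)$ bits per sample. All sources are stationary and ergodic, and all dimensions are assumed to exist. We show that sources of positive information dimension rate are equivalent if and only if they are isomorphic and their rates agree. For bounded i.i.d.\ sources the code can be made bi-H\"older, with every exponent below one, outside sets of arbitrarily small probability. If a system has positive relative information loss, the lost information can be extracted as an i.i.d.\ signal independent of the output. Finally, suppose that the loss lies strictly between zero and one and that the quantized input determines the quantized output in the above sense. Then the loss formula conjectured by Geiger and Kubin holds if and only if the system is, up to binary side signals, equivalent to a bank of center clippers.
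\end{abstract}

\section{Introduction}
A number attached to a signal or a system is most convincing when objects with the same number can be converted into each other. Entropy has this property: by Ornstein's theorem~\cite{Orn}, discrete i.i.d.\ sources of equal entropy are linked by an invertible time-invariant code. Thouvenot~\cite{Tho} extended the theory to pairs of input and output, and Austin~\cite{Aus} showed that every ergodic source is isomorphic to the product of an i.i.d.\ source and one of arbitrarily small entropy. For analog signals these results distinguish too little. A measurable code may move the digits of a real number at will, and all i.i.d.\ sources with a continuous component are isomorphic.

The analog counterpart of entropy is R\'enyi's information dimension $d(X)$~\cite{Ren}. It governs high-resolution source coding~\cite{KD,GKo} and almost lossless analog compression~\cite{WV,GS}. Geiger and Kubin~\cite{GK} introduced the relative information loss of a static system, expressed it as $l(X\to Y)=d(X|Y)/d(X)$, and asked under which conditions
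\begin{equation}\label{eq:conj}
l(X\to Y)=1-\frac{d(Y)}{d(X)}.
\end{equation}
Their guiding example was the center clipper. In fractal geometry, \eqref{eq:conj} is called dimension conservation. It holds for linear images of certain self-similar measures~\cite{Fur,JS} and fails for others~\cite{Rap}.

In this work we show that both quantities classify, once codes are required to preserve resolution. Inputs are ergodic throughout, and the dimensions are assumed to exist.
\begin{itemize}
\item For any time-invariant system with $l>0$, the lost information can be extracted from the input as an i.i.d.\ signal of the optimal dimension, exactly independent of the output (Theorem~\ref{thm:split}).
\item For sources of positive dimension, the dimension is the only invariant beyond the usual isomorphism type (Theorem~\ref{thm:sources}).
\item If $0<l<1$ and the input resolves the output (Definition~\ref{def:equiv}), then \eqref{eq:conj} holds exactly when the system is equivalent to a bank of center clippers, up to binary side signals. Static systems with i.i.d.\ input need no side signals (Theorem~\ref{thm:systems}).
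\item Bounded i.i.d.\ sources of equal positive dimension, however singular, are isomorphic by a map that is bi-H\"older with every exponent below one on sets of probability close to one. Exponent one is impossible in general (Theorem~\ref{thm:holder} and Proposition~\ref{prop:sharp}).
\end{itemize}

The closest earlier results are those of Thouvenot and Austin. They provide independent i.i.d.\ complements, but no relation between the digits of the complement and those of the input. We use Austin's theorem for general inputs and systems; for i.i.d.\ inputs and static systems our proofs need no isomorphism theory. A static relative of Theorem~\ref{thm:holder} is Xi's classification of dust-like self-conformal sets by their dimension~\cite{Xi}. Borrowed techniques are credited where they appear.

Section~\ref{sec:def} defines equivalence, and Section~\ref{sec:elem} develops the tools for the extraction theorem of Section~\ref{sec:extract}. Sources and systems are classified in Section~\ref{sec:class}. Section~\ref{sec:holder} constructs the H\"older isomorphisms, and Section~\ref{sec:ex} contains examples.

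\section{A Definition of Equivalence}\label{sec:def}
Logarithms are binary, $H_2$ is the binary entropy function, $|\cdot|$ is the maximum norm, and $[x]_n=2^{-n}\lfloor 2^nx\rfloor$ elementwise. A \emph{signal} is a stationary process $\X=(X_t)_{t\in\mathbb Z}$ with values in some $\mathbb R^N$ and $H([X_0]_0)<\infty$. A \emph{source} is an ergodic signal.

A \emph{code} of $\X$ is a process $Y_t=g(S^t\X)$, where $g$ is Borel and $S$ is the shift. It is \emph{invertible} if $\sigma(\Y)=\sigma(\X)$; all $\sigma$-fields are taken modulo null sets. Two sources are \emph{isomorphic} if one has an invertible code with the law of the other. A source is \emph{Bernoulli} if it is a code of some i.i.d.\ process. A \emph{system} $\X\to\Y$ consists of a source $\X$ and a code $\Y$ that is a signal. It is \emph{static} if $Y_t$ depends only on $X_t$.

For a discrete stationary process $\A$ with $H(A_0)<\infty$ and a shift-invariant $\sigma$-field $\Gs$, the entropy rate is
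\[
\Hr(\A|\Gs)=\tfrac1L H(A_1^L|A_{\le0},\Gs)\qquad\text{for any }L\ge1 .
\]
It obeys the usual chain rule. Following~\cite{GKo}, we put
\[
d(\X|\Y)=\lim_{n\to\infty}\frac{\Hr([\X]_n|\Y)}{n},
\]
define $d(\X)$ without the conditioning, and let $l(\X\to\Y)=d(\X|\Y)/d(\X)$. For a static system with i.i.d.\ input this is the relative information loss of~\cite{GK}. (The loss rate of~\cite{GKr} takes the two limits in the other order.)

\begin{definition}\label{def:equiv}
We say that $\X$ \emph{resolves} $\Y$, written $\X\succeq\Y$, if
\[
\Hr([\Y]_n\,|\,[\X]_n)=o(n).
\]
An invertible code $\Phi$ is an \emph{equivalence} if $\X\succeq\Phi\X\succeq\X$. Two systems are \emph{equivalent} if there are equivalences $\Phi$ of the input and $\Psi$ of the output such that $(\Phi\X,\Psi\Y)$ has the law of the second input-output pair.
\end{definition}

Thus an equivalence loses a vanishing fraction of the information, in either direction, even when both signals are quantized. Some of our codes have a stronger property.

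\begin{definition}
A system $\X\to\Y$, or its code, is \emph{stable} if there are measurable estimators $\phi_n$ such that, almost surely,
\[
|\phi_n([\X]_n)-Y_0|\le 2^{-n+o(n)}.
\]
\end{definition}

We will use the following consequence of martingale convergence:
\begin{itemize}
\item[$(*)$] A countably valued function of $\X$ almost surely equals its maximum a posteriori estimate from $[\X]_n$ for all large $n$.
\end{itemize}

\begin{lem}\label{lem:basic}
(a) The relation $\succeq$ is transitive. Equivalent systems have the same $d(\X)$, $d(\Y)$ and $d(\X|\Y)$.

(b) If $\X\succeq\Y$ and $d(\X)=d(\Y)$, then $\Y\succeq\X$.

(c) If $\X\to\Y$ is stable, then $\X\succeq\Y$.

(d) Suppose that countably many Borel sets cover almost all input sequences, and that on each of them $g$ is H\"older with every exponent below one for the supremum distance. Then the system is stable.
\end{lem}
\begin{IEEEproof}
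Parts (a) and (b) follow from the chain rule. For (c), let $Y_0\in\mathbb R^N$ and let $p_n\to0$ be the probability that the estimation error exceeds $2^{-(1-\delta)n}$. Conditioning on this event and on $[Y_0]_0$ gives
\[
H([Y_0]_n|[\X]_n)\le (\delta+p_n)Nn+O(1).
\]
For (d), let $E$ be the index of the first set containing $\X$. Given $[\X]_n$ and $E$, the value $Y_0$ is confined to a set of diameter $2^{-n+o(n)}$. Take its conditional mean, with $E$ estimated by $(*)$.
\end{IEEEproof}

In particular, quantizers, clippers, piecewise Lipschitz systems with finite memory, and filters with summable impulse response are stable.

\section{Elementary Properties of Complements}\label{sec:elem}
In this section $\X$ is a source, and $\Gs$, $\Gs_0$ denote shift-invariant sub-$\sigma$-fields of $\sigma(\X)$. We say that $\Gs$ \emph{splits} if $\X$ has a code $\W$ that is i.i.d.\ uniform on $[0,1]$, is independent of $\Gs$, and satisfies $\Gs\vee\sigma(\W)=\sigma(\X)$. Resolution plays no role in this notion. The first lemma is a stationary form of Rokhlin's independent complement~\cite{Rok}.

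\begin{lem}\label{lem:blocks}
(a) Let $\sigma(\X)=\Gs\vee\sigma(\mathbf R)$ for a code $\mathbf R$. Suppose that $\mathbb Z$ is partitioned into finite intervals $I$, in a $\Gs$-measurable way that commutes with the shift. If, given $\Gs$, the blocks $R_I$ are independent and have no atoms, then $\Gs$ splits.

(b) If $\Gs_0\vee\sigma(\M)$ splits for a code $\M$ whose samples are independent given $\Gs_0$, then $\Gs_0$ splits.
\end{lem}
\begin{IEEEproof}
For each length $L$, identify $R_1^L$ with a real number by a Borel injection, and fix its conditional distribution function given $\Gs$. Apply the shifts of these functions to the blocks. Given $\Gs$, this turns the blocks invertibly into independent uniform variables. Dealing the binary digits of each one cyclically to the sites of its block yields $\W$. For (b), apply (a) to $R_t=(M_t,W_t)$ with blocks of length one.
\end{IEEEproof}

To treat signals with memory we quote three theorems. The entropy of $\Gs$ over $\Gs_0$ is the supremum of $\Hr(\A|\Gs_0)$ over finite-valued $\Gs$-measurable codes $\A$.
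\begin{itemize}
\item[(O)] A code of an i.i.d.\ process that has infinite entropy is isomorphic to the i.i.d.\ uniform process (Ornstein~\cite{Orn}).
\item[(A)] For every $\Gs_0$ and $\delta>0$ there is $\Gs\supseteq\Gs_0$, of entropy less than $\delta$ over $\Gs_0$, such that $\sigma(\X)$ is generated by $\Gs$ and an i.i.d.\ code independent of $\Gs$ (Austin's relative weak Pinsker theorem~\cite{Aus}).
\item[(K)] If $\Gs\supseteq\Gs_0$ is nonatomic and has entropy less than $H_2(\epsilon)$ over $\Gs_0$, then $\Gs=\Gs_0\vee\sigma(\Z)$ for a binary code with $\Pr(Z_0=1)=\epsilon$ (the relative Krieger theorem; see~\cite{Sew}).
\end{itemize}

\begin{prop}\label{prop:splits}
Let $\X\to\Y$ be a system with $d(\X|\Y)>0$.

(a) If it is static with i.i.d.\ input, then $\sigma(\Y)$ splits.

(b) If $\X$ is Bernoulli and $\Y$ is constant, then $\sigma(\Y)$ splits.

(c) In general, for every $\epsilon\in(0,\frac12)$ there is a binary code $\Z$ of $\X$ with $\Pr(Z_0=1)=\epsilon$ such that $\sigma(\Y,\Z)$ splits.
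\end{prop}
\begin{IEEEproof}
(a) Let $M_t=1$ if $X_t$ is not an atom of its conditional law given $Y_t$, and $M_t=0$ otherwise. If $M_0=0$ almost surely, then $X_0$ is a function of $Y_0$ and an index $E\in\mathbb N$. For every $k$ we then have
\[
H([X_0]_n|Y_0)\le \Pr(E>k)Nn+\log(k+1)+O(1),
\]
contrary to $d(\X|\Y)>0$. So the ones of $\M$ cut $\mathbb Z$ into finite intervals. Given $(\Y,\M)$, the corresponding blocks of $\X$ are independent and have no atoms. Now apply both parts of Lemma~\ref{lem:blocks}.

(b) This is (O).

(c) Apply (A) to $\sigma(\Y)$ with $\delta=H_2(\epsilon)/2$. The i.i.d.\ complement has infinite entropy, because $\Hr([\X]_n|\Y)\to\infty$. By (O) we may take it uniform. Moving an independent i.i.d.\ binary component of entropy less than $\delta$ from the complement into $\Gs$ makes $\Gs$ nonatomic. Then (K) applies.
\end{IEEEproof}

Next we extract one almost secret bit per sample from a discrete signal. This is a sliding-block version of privacy amplification~\cite{BBCM}.

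\begin{lem}\label{lem:hash}
Let $\A$ be a discrete code of $\X$ with $H(A_0)<\infty$ and $\Hr(\A|\Gs)\ge1$. Then $\A$ has binary codes $\B$ with $\Hr(\B|\Gs)$ arbitrarily close to one.
\end{lem}
\begin{IEEEproof}
Fix $\delta\in(0,1)$. Let $\Omega_L$ be the event that the realized symbols satisfy
\begin{equation}\label{eq:typ}
\Pr(A_{a+1}^b|A_{\le a},\Gs)\le 2^{-(b-a)+\delta L}
\end{equation}
for all $-2L\le a\le b\le L$, and that the words $A_{t-2L+1}^{t-L}$, $1\le t\le L$, are distinct.

By the ergodic theorem for $-\log\Pr(A_t|A_{<t},\Gs)$, the probability of \eqref{eq:typ} tends to one. If the words with indices $t'<t$ coincide, the later one continues its past with period $t-t'$, and so takes one value prescribed by that past. Together with \eqref{eq:typ}, this has probability at most $2^{-(1-\delta)L}$. A union bound over $(t',t)$ gives $\Pr(\Omega_L)\to1$.

Let $f$ assign independent fair bits to the words of length $2L$. Put $B_t=f(A_{t-2L+1}^t)$ and $\mathcal H=\sigma(A_{\le0})\vee\Gs$. Fix an outcome in $\Omega_L$, and consider a continuation of $A_{\le0}$ whose longest common prefix with $A_1^L$ has length $i$. The $2(L-i)$ windows of the two sequences that end at $i+1,\dots,L$ are distinct. Indeed, windows with different endpoints differ in their first halves, and windows with the same endpoint differ at time $i+1$. So the two continuations give the same $B_1^L$ with probability $2^{i-L}$ over $f$. By \eqref{eq:typ}, the realized value of $B_1^L$ satisfies
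\[
\mathrm E_f\Pr(B_1^L|\mathcal H)\le\sum_{i=0}^L2^{-i+\delta L}\,2^{i-L}=(L+1)2^{-(1-\delta)L}.
\]
Jensen's inequality now yields an $f$ with
\[
H(B_1^L|\mathcal H)\ge\Pr(\Omega_L)\big((1-\delta)L-\log(L+1)\big).
\]
Since $B_{\le0}$ is $\mathcal H$-measurable, $L\Hr(\B|\Gs)$ is at least the left-hand side. Let $L\to\infty$ and $\delta\to0$.
\end{IEEEproof}

Call finitely many binary codes of $\X$ \emph{fresh} for $\Gs$ if all their samples are independent fair bits, jointly independent of $\Gs$, and if the $\sigma$-field they generate with $\Gs$ splits. The last condition allows the next lemma to be iterated. Its first part uses Marton's coupling~\cite{Mar}.

\begin{lem}\label{lem:fresh}
Let $\Gs$ split, let $\B$ be a binary code of $\X$, and let $\epsilon>0$.

(a) If $\Hr(\B|\Gs)>1-\epsilon^2$, there is a fresh code $\Cc$ with $\Pr(C_0\ne B_0)<\epsilon$.

(b) In any case there are three fresh codes that, together with $\Gs$, determine $B_0$ with error probability less than $\epsilon$.
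\end{lem}
\begin{IEEEproof}
Let $\W$ be a uniform complement of $\Gs$, and let $\gamma>0$ be small. Choose $r$ and a binary code $\B'$ with $\Pr(B_0'\ne B_0)<\gamma$, such that $B_0'$ depends only on $\Gs$ and the first $r$ digits of $W_{-r}^r$. Decompose $W_t$ into its first $r$ digits $W^1_t$, the next digit $M_t$, and two independent uniform variables $W^2_t,W^3_t$.

Cut $\mathbb Z$ after each occurrence of the word $0^L1$ in $\M$. All blocks are longer than $L$. Put $B''_t=B'_t$ if $[t-r,t+r]$ lies in one block, and $B_t''=0$ otherwise. For large $L$ we have $\Pr(B''_0\ne B'_0)<\gamma$. Given $\Gs'=\Gs\vee\sigma(\M)$, the blocks $(W^1,W^2,W^3)_I$ are independent, and $B''_I$ is a function of $W^1_I$.

The new codes below are, on each block, functions of $\Gs'$ and $(W^1,W^2)_I$. Conditioning on them leaves the blocks independent, and $W^3$ keeps the blocks free of atoms. By Lemma~\ref{lem:blocks}(a), they generate a splitting $\sigma$-field with $\Gs'$.

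(a) Since $\M$ is independent of $(\Gs,\B')$, for small $\gamma$
\[
\Hr(\B''|\Gs')\ge\Hr(\B|\Gs)-2H_2(\gamma)>1-\epsilon^2 .
\]
The probability $p_t=\Pr(B''_t=1|B''_{<t},\Gs')$ depends only on $\Gs'$ and earlier symbols of the same block. If $B''_t$ takes its more likely value, flip it, using $W_t^2$, with the probability that makes the result $C_t$ fair given $(B''_{<t},W^2_{<t},\Gs')$. Then $\Cc$ is i.i.d.\ and independent of $\Gs'$. By Pinsker's inequality,
\[
\Pr(C_0\neq B''_0)=\mathrm E|p_0-\tfrac12|\le\sqrt{(\ln2)/2}\;\epsilon<0.6\,\epsilon .
\]
Take $\gamma<\epsilon/5$. Finally, Lemma~\ref{lem:blocks}(b) removes $\M$ and shows that $\Gs\vee\sigma(\Cc)$ splits.

(b) Represent the values of $B''_I$ by consecutive subintervals of $[0,1)$ whose lengths are their probabilities given $\Gs'$. Using $W_I^2$, draw a uniform point in the realized subinterval. Given $\Gs'$, this point is uniform on $[0,1)$. Write its first $2|I|$ digits on $I$ as two codes $\Cc^1,\Cc^2$. There are at most $2^{|I|}$ subintervals, so these digits and $\Gs'$ determine $B''_I$ with error probability at most $2^{-|I|}$. The codes $\M,\Cc^1,\Cc^2$ are fresh, and the total error is at most $2\gamma+2^{-L}$.
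\end{IEEEproof}

\section{Extracting the Lost Information}\label{sec:extract}
For $\lambda>0$ we define a standard law $\nu_\lambda$ on $[0,1]^\kappa$, where $\kappa=\lceil\lambda\rceil$. List the first digits of all coordinates, then the second digits, and so on. Put independent fair bits $C^1,C^2,\dots$ at the positions $\lceil j\kappa/\lambda\rceil$ of this list, and zeros elsewhere. If $V\sim\nu_\lambda$, then $[V]_n$ consists exactly of the first $\lfloor\lambda n\rfloor$ bits. Hence $d(V)=\lambda$.

\begin{thm}\label{thm:split}
Let $\X\to\Y$ be a system for which $\lambda=d(\X|\Y)$ exists and is positive.

(a) If $\sigma(\Y)$ splits, there is a stable code $\V$ of $\X$ that is i.i.d.\ with law $\nu_\lambda$, is independent of $\Y$, and satisfies $\sigma(\Y,\V)=\sigma(\X)$. This covers all static systems with i.i.d.\ input.

(b) In general, the same holds with $(\Y,\Z)$ in place of $\Y$, for a binary code $\Z$ with $\Pr(Z_0=1)$ arbitrarily small.

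(c) No signal that is resolved by $\X$ and independent of $\Y$ has dimension greater than $\lambda$.
\end{thm}
\begin{IEEEproof}
(a) Let $n_j$ be the least $n$ with
\[
\Hr([\X]_n|\Y)\ge j+3\sqrt j ,
\]
so that $n_j/j\to1/\lambda$. Let $\beta_1,\beta_2,\dots$ be binary functions that generate the Borel sets of $\mathbb R^N$, each listed infinitely often. We construct codes $\Cc^1,\Cc^2,\dots$, not necessarily in this order. Throughout, $\Gs$ is generated by $\Y$ and the codes constructed so far, and $\Gs$ splits. Step $j$ has two parts.

First, if $j=m^2$, apply Lemma~\ref{lem:fresh}(b) to $B_t=\beta_m(X_t)$ with error $2^{-m}$. Give the three fresh codes distinct unused indices $i>j$. Choose each $i$ so large that $C^i_0$ agrees with a function of $[\X]_{n_i}$ except with probability $2^{-m}$, which is possible by $(*)$.

Second, suppose that the index $j$ is still unused. At most $j-1+3\sqrt j$ binary codes have been adjoined to $\Y$, so $\Hr([\X]_{n_j}|\Gs)\ge1$. Lemmas~\ref{lem:hash} and~\ref{lem:fresh}(a) give a fresh code $\Cc^j$ such that $C^j_0$ agrees with a function of $[\X]_{n_j}$ except with probability $2^{-j}$.

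Form $V_t$ from the bits $C_t^1,C_t^2,\dots$ as in the definition of $\nu_\lambda$. By freshness, $\V$ is i.i.d.\ with law $\nu_\lambda$ and independent of $\Y$. Every $\beta_m(X_0)$ is determined by $(\Y,\V)$ with arbitrarily small error. Hence $\sigma(\Y,\V)=\sigma(\X)$.

The approximation errors are summable. So the set of $j$ for which $C^j_0$ differs from its approximation is almost surely finite, and by $(*)$ it can be found from $[\X]_n$ for all large $n$. Then $[\X]_n$ yields every $C_0^j$ with $n_j\le n$. These are the first $\lambda n-o(n)$ bits, and they fix $V_0$ to within $2^{-n+o(n)}$.

(b) A binary signal changes entropy rates by at most one bit, so $d(\X|\Y,\Z)=\lambda$. Use Proposition~\ref{prop:splits}(c).

(c) For such a signal $\V$ we have
\[
\Hr([\V]_n)=\Hr([\V]_n|\Y)\le\Hr([\X]_n|\Y)+o(n).
\]
\end{IEEEproof}

Relative information loss thus has an operational meaning: it is the largest fraction of the input's dimension that a stable code can deliver independently of the output. No regularity of the system was needed.

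\section{Classification of Sources and Systems}\label{sec:class}
We first apply Theorem~\ref{thm:split} to a system without output.

\begin{thm}\label{thm:sources}
Consider sources whose information dimension rates exist and are positive.

(a) A source of dimension $D$ is equivalent to a pair $(\Z,\V)$, where $\Z$ is a binary source and $\V$ is an independent i.i.d.\ source with law $\nu_D$. For a Bernoulli source, $\Z$ can be omitted.

(b) Two sources are equivalent if and only if they are isomorphic and have the same dimension. Two Bernoulli sources are equivalent if and only if they have the same dimension.
\end{thm}
\begin{IEEEproof}
By Proposition~\ref{prop:splits}, some binary code $\Z$ generates a splitting $\sigma$-field, and $\Z$ can be taken constant in the Bernoulli case. Theorem~\ref{thm:split}(a) gives an invertible code $(\Z,\V)$ of dimension $D$. By Lemma~\ref{lem:basic}(c) it is resolved by $\X$, and by Lemma~\ref{lem:basic}(b) it is an equivalence.

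In (b), necessity is Lemma~\ref{lem:basic}(a). Conversely, isomorphic sources can be realized so that they generate the same $\sigma$-field. The same $\Z$ then serves for both, and the two pairs $(\Z,\V)$ have the same law. The Bernoulli case follows from (a).
\end{IEEEproof}

For $D>0$ and $0<c<1$, the \emph{clipper bank} $\mathsf C(D,c)$ consists of $\lceil D\rceil$ center clippers
\[
g(x)=\begin{cases}x,&|x|>c,\\0,&|x|\le c.\end{cases}
\]
All input samples are independent. Each is uniform on $[-1,1]$ with probability $D/\lceil D\rceil$ and zero otherwise. By R\'enyi's formula for mixtures~\cite{Ren}, the input has dimension $D$, the output has dimension $(1-c)D$, and the relative loss is $c$. A \emph{binary wire} is the identity system on a binary source.

\begin{thm}\label{thm:systems}
Let $\X\to\Y$ be a system with $\X\succeq\Y$. Suppose that $D=d(\X)>0$, $d(\Y)$ and $l=l(\X\to\Y)$ exist, with $0<l<1$. The following are equivalent:
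\begin{itemize}
\item[(i)] $l=1-d(\Y)/d(\X)$.
\item[(ii)] For some binary code $\Z$ of $\X$, the system $\X\to(\Y,\Z)$ is equivalent to $\mathsf C(D,l)$ in parallel with an independent binary wire.
\end{itemize}
In (ii), $\Pr(Z_0=1)$ can be made arbitrarily small. The signal $\Z$ can be omitted if $\sigma(\Y)$ splits, and the wire can be omitted if $\X$ is Bernoulli. In particular, if the system is static with i.i.d.\ input, then (i) holds if and only if it is equivalent to $\mathsf C(D,l)$.
\end{thm}
\begin{IEEEproof}
The clipper bank satisfies (i), binary signals change no dimension, and equivalences preserve all three dimensions. So (ii) implies (i).

Assume (i). Choose $\Z$ so that $\tilde\Y=(\Y,\Z)$ generates a splitting $\sigma$-field. Let $\V$ be the complement from Theorem~\ref{thm:split}, with law $\nu_{lD}$. The invertible code $(\tilde\Y,\V)$ is resolved by $\X$. By independence and (i),
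\[
d(\tilde\Y,\V)=d(\Y)+lD=D,
\]
so this code is an equivalence by Lemma~\ref{lem:basic}(b). By Theorem~\ref{thm:sources}(a), $\tilde\Y$ is equivalent to an independent pair $(\Z',\U)$, with $\Z'$ binary and $\U$ i.i.d.\ of law $\nu_{(1-l)D}$. Hence $\X\to\tilde\Y$ is equivalent to the projection
\begin{equation}\label{eq:normal}
(\Z',\U,\V)\to(\Z',\U)
\end{equation}
of three independent signals. If $\X$ is Bernoulli, so is $\tilde\Y$, and $\Z'$ is absent.

The same argument, with Proposition~\ref{prop:splits}(a), shows that $\mathsf C(D,l)$ is equivalent to $(\U,\V)\to\U$. Adding a wire that carries $\Z'$ gives \eqref{eq:normal}.
\end{IEEEproof}

Among static systems with i.i.d.\ input that satisfy these hypotheses and \eqref{eq:conj}, the pair $(D,l)$ is therefore a complete invariant. Without (i), the code $(\tilde\Y,\V)$ is still invertible and resolved by $\X$. It follows that $l\le1-d(\Y)/D$, and the gap is the fraction of the dimension that this lossless code fails to preserve.

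\section{H\"older Isomorphisms of Memoryless Sources}\label{sec:holder}
An equivalence may depend on arbitrarily long stretches of the input, and it determines a quantized signal only up to $o(n)$ bits. For i.i.d.\ sources much more is possible. We use the standard metric on bounded sequences,
\[
\rho(\xs,\ys)=\sup_t2^{-|t|}|x_t-y_t| .
\]

\begin{thm}\label{thm:holder}
Let $\X$ and $\X'$ be bounded i.i.d.\ sources whose information dimensions exist and are positive. The dimensions agree if and only if there is an invertible code $\Phi$, taking $\X$ to the law of $\X'$, with the following property. For every $\epsilon>0$ there is a Borel set $K$ with $\Pr(\X\in K)>1-\epsilon$ such that, for all $\alpha\in(0,1)$ and $\xs,\ys\in K$,
\begin{align*}
\rho(\Phi\xs,\Phi\ys)&\le\Lambda\,\rho(\xs,\ys)^\alpha,\\
\rho(\xs,\ys)&\le\Lambda\,\rho(\Phi\xs,\Phi\ys)^\alpha,
\end{align*}
where $\Lambda$ depends only on $K$ and $\alpha$.
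\end{thm}

The proof alternates between the two sources, as in the method of Burton and Rothstein~\cite{BR}. It uses common markers, as in~\cite{KS}, and the interval algorithm~\cite{HH}. The new difficulty is that $n$ digits must be decoded from a window of length $o(n)$. Blocks therefore cannot grow fast enough to average out earlier failures at every stage, and Step~4 shows that these failures disappear nevertheless.

Events indexed by $n$ hold \emph{with overwhelming probability} (w.o.p.) if they fail with probability $O(n^{-a})$ for every $a$. The following lemma is proved in the Appendix.

\begin{lem}\label{lem:part}
Let $\M$ be binary and i.i.d.\ with $0<\Pr(M_0=1)\le\frac12$. There are partitions $\Is_1,\Is_2,\dots$ of $\mathbb Z$ into finite intervals, each refining the next, that are functions of $\M$ commuting with the shift and have the following property. W.o.p., the block $I\in\Is_n$ containing $0$ satisfies $n^{1/33}\le|I|\le\sqrt n$, and a fixed function of $(M_t)_{|t|\le\sqrt n}$ returns $I$ and its subdivisions by $\Is_1,\dots,\Is_n$.
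\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:holder}]
A code as in the theorem is stable in both directions by Lemma~\ref{lem:basic}(d), so the dimensions agree. Conversely, let both equal $D$, and let $N$ bound both ambient dimensions. After translating the sources, we may assume that w.o.p.
\begin{equation}\label{eq:wall}
|y-X_0|\le2^{-n-\sqrt n}\quad\Longrightarrow\quad[y]_n=[X_0]_n,
\end{equation}
and likewise for $X_0'$. Indeed, under a uniform translation in the unit cube, the failure probability $q_n$ has mean at most $2N2^{-\sqrt n}$. Hence $\sum_n2^{\sqrt n/2}q_n<\infty$ for almost every translation.

\emph{Step 1: common markers.} The variable $-\log\Pr([X_0]_n)$ has mean $Dn+o(n)$, and it exceeds $Nn+s$ with probability $O(2^{-s})$. So for large $n$, the level-$n$ quantization cells of mass at most $2^{-Dn/2}$ have total mass greater than $p=D/(4N)$.

Starting from the empty set at a large level, obtain $A_n$ from $A_{n-1}$ by adding such cells as long as the mass stays at most $p$. Not all of them fit, so
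\[
p-2^{-Dn/2}\le\Pr(X_0\in A_n)\le p .
\]
Let $M_t$ indicate that $X_t\in\bigcup_nA_n$. Then $\Pr(M_t=1)=p$, and w.o.p.\ $M_t$ can be read from $[X_t]_n$. The same construction for $\X'$ gives a marker process with the same law. We identify the two marker processes and couple the sources conditionally on $\M$.

\emph{Step 2: resolutions.} For an interval $I$, the variable $-\log\Pr([X_I]_n|\M)$ is a sum of $|I|$ i.i.d.\ terms with mean $Dn+o(n)$ and the tail bound above. Truncate them at $2Nn$ and apply Hoeffding's inequality. This gives a nonincreasing sequence $\eta(n)\to0$, with $\eta(n)\ge n^{-1/100}$, such that w.o.p.
\begin{equation}\label{eq:lln}
\Big|-\log\Pr([X_I]_n|\M)-Dn|I|\Big|\le\eta(n)\,n|I|
\end{equation}
for all intervals $I\ni0$ with $n^{1/33}\le|I|\le\sqrt n$. We choose $\eta$ to serve for $\X'$ as well.

Take $n_1$ with $2\eta(n_1)<D$. Writing $\eta_k=\eta(n_k)$, put
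\[
\theta_k=(D+2\eta_k)n_k,\qquad n_{k+1}=\lceil\theta_k/(D-2\eta_k)\rceil .
\]
Then $n_k$ increases strictly, $n_{k+1}/n_k\to1$, and
\begin{equation}\label{eq:gap}
\begin{gathered}
(D-2\eta_k)n_k\ge\theta_{k-1},\\
\sqrt{n_k}\le\eta_kn_k\le(\theta_k-\theta_{k-1})/4 .
\end{gathered}
\end{equation}

\emph{Step 3: the coupling.} All laws in this step are conditional on $\M$. Let $T_k(I)$ stand for $[X_I]_{n_k}$ if $k$ is odd and for $[X'_I]_{n_k}$ if $k$ is even. Let $T_{-1}$ and $T_0$ be constant, and put $Q_k=(T_{k-1},T_k)$. We generate $T_1,T_2,\dots$ so that each has its prescribed law and the variables $Q_k(I)$, $I\in\Is_{n_k}$, are independent.

Let $I\in\Is_{n_k}$. The variable $Q_{k-1}(I)$ has already been generated, and its law is a product over sub-blocks. Represent the values of $T_{k-2}(I)$, in lexicographic order, by subintervals of $[0,1)$ whose lengths are their probabilities. Both $Q_{k-1}(I)$ and $T_k(I)$ refine $T_{k-2}(I)$, so their laws define two subdivisions of these intervals.

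Let $\Delta$ be the interval of the realized $Q_{k-1}(I)$. Draw a point $u$ uniformly in $\Delta$, independently for each block. Define $T_k(I)$ by the interval $\Delta'$ of the second subdivision that contains $u$. Since $u$ is uniform on $[0,1)$, the variable $T_k(I)$ has the prescribed law, and it extends $T_{k-2}(I)$.

The odd stages define $\X$ and the even stages define $\X'$, with the correct laws given $\M$. The construction commutes with the shift, so $(\X,\X',\M)$ is stationary.

\emph{Step 4: each stage determines the previous one.} For $I\in\Is_{n_k}$, put
\[
\iota_k(I)=-\log|\Delta'|,\qquad J_k(I)=-\log|\Delta\cap\Delta'| .
\]
Thus $J_k(I)=-\log\Pr(Q_k(I)|\M)$. We extend $J_k$ additively to unions of blocks, so that $J_{k-1}(I)=-\log|\Delta|$.

Call $I$ \emph{good} at stage $k$ if $\iota_k(I)$ obeys \eqref{eq:lln} and $u$ is farther than $2^{-\sqrt{n_k}}|\Delta|$ from both endpoints of $\Delta$. By Lemma~\ref{lem:part} and Step~2, the block containing a given site is good w.o.p.\ in $n_k$. For a good block there are two cases. If $\Delta'\subseteq\Delta$, then $J_k(I)=\iota_k(I)\le\theta_k|I|$. Otherwise $\Delta\cap\Delta'$ reaches from $u$ to an endpoint of $\Delta$, and
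\begin{equation}\label{eq:alt}
\iota_k(I)\le J_k(I)<J_{k-1}(I)+\sqrt{n_k}.
\end{equation}

Now let $I$ be the stage-$k$ block containing $0$, and let $i$ be the first index with $n_i\ge\sqrt{n_k}$. By a union bound over polynomially many sites and stages, w.o.p.\ all blocks of stages $i,\dots,k$ inside $I$ are good. Moreover, $Q_i(I')$ takes at most $2^{3Nn_i|I'|}$ values when $k$ is large. So w.o.p.\ $J_i(I')\le4Nn_i|I'|$ for all stage-$i$ blocks $I'\subseteq I$.

On these events, induction on $j=i,\dots,k-1$, using the two cases and \eqref{eq:gap}, gives
\[
J_j(I')\le|I'|\max\Big\{\theta_j,\;4Nn_i+\frac{\theta_j-\theta_i}{4}\Big\}
\]
for all stage-$j$ blocks $I'\subseteq I$. Since $n_i=O(\sqrt{n_k})$, the maximum equals $\theta_{k-1}$ for $j=k-1$ and large $k$. Thus $J_{k-1}(I)\le\theta_{k-1}|I|$. But \eqref{eq:lln} and \eqref{eq:gap} give
\[
\iota_k(I)\ge\theta_{k-1}|I|+\sqrt{n_k},
\]
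which rules out \eqref{eq:alt}. Hence $\Delta'\subseteq\Delta$ w.o.p., and then $T_{k-1}(I)$ can be read from $T_k(I)$ and the two subdivisions.

The subdivisions depend only on $M_I$ and the block structure inside $I$. By Lemma~\ref{lem:part} and Step~1, these can w.o.p.\ be read from $T_k$ on $|t|\le\sqrt{n_k}$. Using the largest odd $k$ with $n_k\le n$, we obtain functions $\psi_n$ and integers $m(n)=n-o(n)$ such that w.o.p.
\begin{equation}\label{eq:dec}
[X'_0]_{m(n)}=\psi_n\big(([X_t]_n)_{|t|\le\sqrt n}\big).
\end{equation}
The even stages give the same statement with the sources exchanged. By the Borel--Cantelli lemma and stationarity, $\X'=\Phi\X$ for an invertible code $\Phi$.

\emph{Step 5: the H\"older bounds.} Let $K$ be the set on which \eqref{eq:wall} and \eqref{eq:dec} hold for both sources, for all $n\ge n_0$, and at all sites $|t|\le n^2$. Its probability tends to one as $n_0\to\infty$.

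Fix $\delta\in(0,1)$. Let $\xs,\ys\in K$ satisfy $\rho(\xs,\ys)\le2^{-r}$ for a large integer $r$. For $|t|\le(1-\delta)r$, put $n=r-|t|-\lceil2\sqrt r\rceil\ge\delta r/2$. All sites $s$ with $|s-t|\le\sqrt n$ satisfy $|s|\le n^2$ and $|x_s-y_s|\le2^{-n-\sqrt n}$. So \eqref{eq:wall} and \eqref{eq:dec} yield
\[
2^{-|t|}|(\Phi\xs)_t-(\Phi\ys)_t|\le2^{-|t|-m(n)}\le2^{-(1-\delta)r}.
\]
For the remaining $t$, the left-hand side is $O(2^{-(1-\delta)r})$ by boundedness. Boundedness also covers small $r$. This proves the first inequality with $\alpha=1-\delta$, and the second follows by symmetry.
\end{IEEEproof}

Neither the loss in the exponent nor the exceptional set can be removed. The first obstruction is a fluctuation argument in the spirit of Parry~\cite{Par}.

\begin{prop}\label{prop:sharp}
Let $\X$ be i.i.d., with $X_0$ zero or uniform on $[0,1]$ with probability $\frac12$ each. Let $\X'$ be i.i.d.\ with law $\nu_{1/2}$, so that both have dimension $\frac12$. No code taking $\X$ to the law of $\X'$ is Lipschitz for $\rho$ on a set of probability greater than $\frac12$, or H\"older on a set of probability one.
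\end{prop}
\begin{IEEEproof}
Since $\sum_{|t|<n}(n-|t|)=n^2$, every set of diameter $O(2^{-n})$ has $\X'$-probability at most $2^{-n^2/2+O(n)}$. The sum
\[
\sum_{|t|<n}(n-|t|)\,1\{X_t\neq0\}
\]
has mean $n^2/2$ and standard deviation of order $n^{3/2}$. By the central limit theorem, it is at most $n^2/2-n^{5/4}$ with probability tending to $\frac12$. This event is covered by $2^{2n+n^2/2-n^{5/4}}$ sets of diameter at most $2^{-n}$. Its intersection with a set on which the code is Lipschitz therefore has probability at most $2^{O(n)-n^{5/4}}\to0$.

A code that is H\"older on a set of probability one extends continuously to the connected space $[0,1]^{\mathbb Z}$. Its image lies in the totally disconnected support of $\X'$, so it is constant, a contradiction.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

\subsection{Ideal Filter and Center Clipper}
Let white Gaussian noise $\X$ pass through an ideal filter whose stopband occupies a fraction $c\in(0,1)$ of the frequencies. The output $\Y$ and the rejected part $\X-\Y$ are independent. Their dimensions are $1-c$ and $c$~\cite{GKo}, so $l=c$ and \eqref{eq:conj} holds. Filtering $[\X]_n$ gives $Y_0$ with mean-squared error at most $4^{-n}$, so $\X\succeq\Y$. By (O), applied to $\X-\Y$, the $\sigma$-field $\sigma(\Y)$ splits.

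By Theorem~\ref{thm:systems}, this linear system with infinite memory is equivalent to a single center clipper with threshold $c$ and uniform input.

\subsection{Adder}
Let the two inputs of an adder be independent i.i.d.\ sources with the middle-thirds Cantor law. Each ternary position carries two bits at the input and $\frac32$ bits at the output. The lost half bit is the order of two unequal digits. So $l=\frac14$, \eqref{eq:conj} holds, and the adder is equivalent to $\mathsf C(2/\log3,\frac14)$.

Now let $U=\sum_jB_j2^{-j}$ be uniform, let $R=\sum_jB_j2^{-j^2}$, and let $U'$ be an independent uniform variable. Take $X=(U,R-U,U')$, and add the first two components. Then $d(X)=2$ and $d(Y)=0$. Since $Y=R$ determines $U$, the loss is $\frac12$, whereas \eqref{eq:conj} predicts one. This linear system is equivalent to no clipper bank. It also shows that the statement of \eqref{eq:conj} for all Lipschitz maps in~\cite[Prop.~4]{GKm} needs a further hypothesis.

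\subsection{A System That Needs the Side Signal}
Let the input $(U_t,U'_t,B_t)$ consist of independent uniform variables and fair bits, and let $Y_t=(U_t,B_t\oplus B_{t-1})$. Then \eqref{eq:conj} holds with $l=\frac12$. Two copies of the input that are conditionally independent given $\Y$ have the same $\B$ with probability $\frac12$, and this event is shift-invariant. If $\sigma(\Y)$ split, the pair of copies would be ergodic. Hence $\Z$ cannot be dropped from Theorem~\ref{thm:systems} in general.

\section{Conclusion}
Information dimension classifies Bernoulli sources of positive dimension up to equivalence. For bounded i.i.d.\ sources it does so by codes that are bi-H\"older with every exponent below one outside small sets. Under the hypotheses of Theorem~\ref{thm:systems}, the formula conjectured in~\cite{GK} holds precisely for the systems that are equivalent, up to binary signals, to the center clippers that suggested it.

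This characterization is structural: verifying the formula for a given singular input can remain difficult. The classification of systems that violate it, and of those with loss zero or one, is left open.

\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{lem:part}]
Put $L_j=2^{4^j}$. For $j\ge j_0$, with $j_0$ large, choose a word $0^\ell1$ with $\ell<L_j$ whose probability $q$ lies in $[\frac1{4L_j},\frac1{2L_j}]$. Let $F_j$ be the set of times at which this word ends without having ended at any of the preceding $L_j$ times. Points of $F_j$ are more than $L_j$ apart.

Occurrences of the word cannot overlap, so
\[
\Pr(t\in F_j)\ge q-L_jq^2\ge\frac1{8L_j}.
\]
These events are independent at spacing $2L_j$. An interval of length $s\ge2L_j$ therefore misses $F_j$ with probability at most $\exp(-s/(32L_j^2))$.

Let $\pi_i(t)$ be the first point of $F_i$ at or after $t$, and put
\[
E_j=\pi_{j_0}\circ\dots\circ\pi_{j-1}(F_j).
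\]
Then $E_{j+1}\subseteq E_j$. Given $n$, take the largest $j\ge j_0$ with $L_j\le n^{1/8}$, and let $\Is_n$ be obtained by cutting at $E_j$. If there is no such $j$, use singletons. For large $n$ we have $L_j>n^{1/32}$ and $L_{j-1}>n^{1/128}$.

W.o.p., every subinterval of $[-n,n]$ of length $L_j^3$ meets $F_j$, and every one of length $L_{j-1}^3$ meets all $F_i$ with $j_0\le i<j$. Then the compositions above move points of $[-\sqrt n,\sqrt n]$ by at most $jL_{j-1}^3<L_j/2$. The block containing $0$ thus has length between $L_j/2$ and $2L_j^3\le2n^{3/8}$.

The maps $\pi_i$ are monotone and move points to the right, so no point outside $[-\sqrt n/2,\sqrt n/2]$ lands in this block or at its ends. Membership in $F_i$ depends on $2L_i$ symbols. Hence the block and its subdivisions can be computed from $(M_t)_{|t|\le\sqrt n}$.
\end{IEEEproof}

\end{document}
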